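\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\newcommand{\CC}{\mathsf{CC}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prob}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cG}{\mathcal{G}}

\title{Non-Adaptive Graph Sketching by Counting Connected Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A connected component count query to a hidden $n$-node graph returns the number of components of an induced subgraph. Black, Mazumdar, Saha and Xu showed that reconstruction in one round takes $\Omega(n^2)$ such queries, even for sparse graphs. We ask which parts of a graph can hide from one round, and show that its connectivity structure cannot. In every graph, $O(n\log^3 n)$ non-adaptive queries find a spanning forest, $\tO(kn)$ determine all separators of at most $k$ vertices, and $\tO(n/\eps^2)$ give a $(1\pm\eps)$ cut sparsifier. We also identify the obstacle to exact reconstruction: if there are at most $m$ edges and each lies in at most $b$ triangles, the non-adaptive query complexity is $\widetilde{\Theta}(m+b^2)$. All our algorithms are randomized and run in polynomial time.
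\end{abstract}

\section{Introduction}

Suppose a graph $G=(V,E)$ has a known set of $n$ vertices, and its edges are accessible only through an oracle. Two basic tasks are to reconstruct $E$ and, more modestly, to find a spanning forest. An algorithm is \emph{non-adaptive} if it submits all of its queries in a single round. The non-adaptive cost of a spanning forest depends sharply on the oracle.

\begin{itemize}\itemsep0em
\item \emph{Edge-counting queries.} If the oracle counts the edges between two disjoint sets, $O(n\log^4 n)$ queries suffice \cite{ACK21}. These queries are linear in the edges, so they can implement the linear sketch of Ahn, Guha and McGregor \cite{AGM12a}.
\item \emph{Edge-detecting queries.} If the oracle only says whether a given set of pairs contains an edge, $\widetilde{\Omega}(n^2)$ queries are needed \cite{ACK21}. This covers independent set queries and bipartite independent set ($\mathsf{BIS}$) queries.
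\end{itemize}

\paragraph{One Round of Connected Component Counts.}
Black, Mazumdar, Saha and Xu \cite{BMSX25} introduced $\CC$-queries: given $S\subseteq V$, the oracle returns the number $\CC(S)$ of components of $G[S]$. They proved that adaptive reconstruction of an $m$-edge graph takes $\Theta(m\log n/\log m)$ queries, whereas non-adaptive reconstruction takes $\Omega(n^2)$ even when $m=O(n)$. In their hard instance, two unknown vertices $u,v$ are adjacent to all other vertices, and only the query $\{u,v\}$ reveals whether $uv$ is an edge.

The edge hidden in this instance has almost no effect on how the graph is connected. This suggests a question.

\begin{center}
\emph{Which edges can hide from one round of $\CC$-queries? Can they ever matter for connectivity?}
\end{center}

The first case is whether one round of counting components can \emph{find} the components. A near-linear bound is known when $G$ is a disjoint union of cliques \cite{BLMS24}. For general graphs we know of no earlier subquadratic bound. Three $\CC$-queries simulate a $\mathsf{BIS}$-query, so \cite{ACK21} gives $\tO(n)$ queries in four rounds. The two-round algorithm of \cite{BMSX25} uses $\tO(m+n)$ queries.

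\subsection{Results}

Our main result is that one round and a near-linear number of queries suffice for every graph. All algorithms below are randomized, run in polynomial time, and succeed with probability $1-1/\mathrm{poly}(n)$. Their query bounds hold in the worst case.

\begin{restatable}[Spanning Forest]{theorem}{Forest}\label{thm:forest}
There is a non-adaptive algorithm that finds a spanning forest of any $n$-node graph using $O(n\log^3 n)$ $\CC$-queries.
\end{restatable}

This extends to all graphs the $O(n\log^3 n)$ bound that \cite{BLMS24} obtain for an unrestricted number of disjoint cliques. Although $\CC$ is not linear in the edges, we build from it vertex summaries that can be added like the linear sketches of \cite{AGM12a}. The same summaries reveal much more than the components.

\begin{restatable}[Separators]{theorem}{Separators}\label{thm:sep}
For $1\le k\le n$, there is a non-adaptive algorithm that uses $O(kn\log^4 n)$ $\CC$-queries and finds a spanning subgraph $H$ of $G$ such that $H-X$ and $G-X$ have the same components for all $X\subseteq V$ with $|X|\le k$.
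\end{restatable}

\begin{restatable}[Cut Sparsifier]{theorem}{Sparsifier}\label{thm:cut}
For $1/n\le\eps\le1$, there is a non-adaptive algorithm that uses $O(\eps^{-2}n\log^{10}n)$ $\CC$-queries and finds a weighted subgraph of $G$ with $\tO(n/\eps^2)$ edges in which every cut has $1\pm\eps$ times its size in $G$.
\end{restatable}

Next we return to exact reconstruction. The hidden edge of \cite{BMSX25} lies in $n-2$ triangles. We show that, up to logarithmic factors, edges in many triangles are the only reason adaptivity helps on $m$-edge graphs.

\begin{restatable}[Reconstruction]{theorem}{Reconstruction}\label{thm:rec}
Given $b\ge0$ and an upper bound $m\ge2$ on $|E|$, there is a non-adaptive algorithm that uses $O((m\log m+b^2)\log n)$ $\CC$-queries and outputs a subset of $E$ containing every edge that lies in at most $b$ triangles.
\end{restatable}

In particular, one round of $\tO(m)$ queries reconstructs any triangle-free graph. In an arbitrary graph, both ends of a missed edge have degree more than $b$, so at most $2m^2/b^2$ edges are missed. Thus $\tO(m/\delta)$ queries find all but $\delta m$ edges.

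Theorems \ref{thm:forest}, \ref{thm:sep} and \ref{thm:rec} are optimal up to logarithmic factors.

\begin{restatable}[Near-Optimality]{theorem}{Optimality}\label{thm:opt}
To succeed with probability $2/3$, a non-adaptive algorithm needs
\begin{enumerate}\itemsep0em
\item $\Omega(n)$ $\CC$-queries to find a spanning forest;
\item $\Omega(kn/\log n)$ $\CC$-queries for the task of Theorem~\ref{thm:sep};
\item $\Omega(m/\log m+b^2)$ $\CC$-queries to reconstruct graphs with at most $m$ edges, each in at most $b$ triangles, whenever $b\le n-2$ and $2b+2\le m\le n^2/4$.
\end{enumerate}
\end{restatable}

Finally, edges that matter for \emph{distances} can hide. A $t$-spanner is a subgraph that preserves all distances up to a factor $t$.

\begin{restatable}[Spanner Lower Bound]{theorem}{Spanner}\label{thm:spanner}
For every integer $t\ge1$, a non-adaptive algorithm that finds a $t$-spanner with probability $2/3$ needs $\Omega\big(n^2/(t\log 2t)^2\big)$ $\CC$-queries, however many edges the spanner may have.
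\end{restatable}

\paragraph{Paper Overview.}
Section~\ref{sec:forest} contains the main idea and proves Theorem~\ref{thm:forest}. Section~\ref{sec:cuts} builds on it to prove Theorems \ref{thm:sep} and \ref{thm:cut}. Theorem~\ref{thm:rec} is proved by a separate argument in Section~\ref{sec:rec}, and the lower bounds are in Section~\ref{sec:lb}.

\subsection{Other Related Works}

On disjoint unions of cliques, $\CC$-queries are the subset or rank queries used to learn partitions \cite{CL24,BLMS24,BMS25}. Harviainen and Parviainen \cite{HP25} study a stronger oracle that lists the components of $G[S]$. They reconstruct non-adaptively with $O(\lambda^2\log n)$ such queries when no two vertices are joined by more than $\lambda$ internally disjoint paths.

We borrow several techniques. Adding vertex summaries inside Bor\r{u}vka's algorithm is due to \cite{AGM12a}. The increments of a set function along an ordering are familiar from Edmonds' greedy algorithm \cite{Edm70}, although our function is neither submodular nor supermodular. Sampling the monochromatic edges of a random coloring appears in \cite{PT12}, and isolation by pairwise independence in \cite{VV86}.

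The reduction from Theorem~\ref{thm:sep} to Theorem~\ref{thm:forest} is that of Guha, McGregor and Tench \cite{GMT15}, as analyzed by Assadi and Shah \cite{AS23}; we restate it for colorings. Our sparsifier follows the repeated halving of \cite{AGM12b} and uses the cut counting of \cite{FH10,HP10}. It needs its own analysis because our edge samples are not independent.

\section{Preliminaries}

Graphs are simple and undirected. For $A\subseteq V$, let $\partial A$ be the set of edges of $G$ with exactly one end in $A$, and let $\deg(v,A)$ be the number of neighbors of $v$ in $A$. ``With high probability'' means with probability $1-n^{-c}$ for any desired constant $c$. Throughout, $C$ is a sufficiently large constant depending on $c$, and $n$ is sufficiently large.

For a graph $H$ on $V$, let $r_H(S)=|S|-\CC_H(S)$. This is the number of edges in a spanning forest of $H[S]$. One query gives $r(S):=r_G(S)$. For $v\notin S$,
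\begin{equation}\label{eq:marg}
r_H(S+v)-r_H(S)=\text{the number of components of $H[S]$ containing a neighbor of $v$.}
\end{equation}

\subsection{Useful Subroutines}

Given an ordering $\pi$ of $V$, let $P_v=\{x:x<_\pi v\}$. The \emph{attachment vector} of $H$ along $\pi$ is
\[
y^H_\pi(v)=r_H(P_v+v)-r_H(P_v),\qquad v\in V.
\]
We write $y^H_\pi(A)=\sum_{v\in A}y^H_\pi(v)$. A \emph{coloring} is any function $\chi$ on $V$, and $G_\chi$ is the graph on $V$ formed by the edges of $G$ whose ends have the same color. In a random coloring, the colors are uniform and independent.

\begin{lemma}\label{lem:vector}
For any $\chi$ and $\pi$, the vector $y^{G_\chi}_\pi$ can be computed from $n$ non-adaptive $\CC$-queries to $G$.
\end{lemma}
\begin{proof}
Query every nonempty prefix, under $\pi$, of every color class. By \eqref{eq:marg}, $y^{G_\chi}_\pi(v)=r(Q+v)-r(Q)$, where $Q$ is the set of predecessors of $v$ in its class.
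\end{proof}

We will also use the following cut-counting theorem. For an edge $e$, let $\lambda(e)$ be the minimum size of a cut of $G$ that separates its ends.

\begin{theorem}[{\cite[Theorem 1.6]{FH10}, \cite{HP10}}]\label{thm:count}
Let $F\subseteq E$ satisfy $\lambda(e)\ge\Lambda$ for all $e\in F$. For every $\alpha\ge1$, there are at most $n^{2\alpha}$ distinct sets $F\cap\partial A$ with $|\partial A|\le\alpha\Lambda$.
\end{theorem}

\begin{fact}[Azuma's inequality]\label{fact:azuma}
Let $Y_1,\dots,Y_N$ be martingale differences with $|Y_t|\le b_t$, where $b_t$ is determined before step $t$ and $\sum_t b_t^2\le B$ always. Then $\prob[|\sum_tY_t|\ge x]\le2e^{-x^2/(2B)}$.
\end{fact}

This form follows from the usual proof, since $\exp(\theta\sum Y_t-\theta^2\sum b_t^2/2)$ is a supermartingale.

\section{Spanning Forest Algorithm}\label{sec:forest}

\subsection{Technical Overview for the Spanning Forest Algorithm}

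Bor\r{u}vka's algorithm repeatedly finds an edge leaving each current cluster $A$. In our setting the clusters are known only after all queries have been made. A linear sketch handles this by giving an edge opposite signs at its two ends, so that edges inside $A$ cancel. With $\CC$-queries an edge has no fixed contribution: it affects a query only when it is a bridge of the queried subgraph.

\paragraph{Cancelling the inside of a cluster.}
The entries of an attachment vector depend on the ordering in a complicated way. However, if no edge leaves $A$, their sum over $A$ telescopes to $r(A)$ for every ordering. If exactly one edge $uw$ leaves $A$, with $u\in A$, the sum is $r(A)+\one(w<_\pi u)$. Each ordering then supplies one bit about this edge, however dense the two sides are. To reduce to the case of a single edge, we pass to $G_\chi$ for a random coloring with about $|\partial A|$ colors.

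\paragraph{Excluding false edges.}
When several edges leave $A$ in $G_\chi$, they interact nonlinearly, and the sum might imitate a pair that is not an edge. We rule this out with an identity among six orderings. It shows that a non-edge fails the test on a constant fraction of all orderings, in every graph. Hence $O(\log n)$ random orderings both locate an edge and verify it.

\subsection{A Key Subroutine}

\begin{lemma}\label{lem:key}
There is a random set of $O(n\log^2n)$ $\CC$-queries with the following property. Given the answers and any $A\subseteq V$ chosen independently of the randomness, one can compute in polynomial time a list of pairs such that
\begin{enumerate}\itemsep0em
\item if $\partial A\neq\emptyset$, the list contains an edge of $\partial A$ with probability at least $1/8$;
\item with high probability, every pair on the list is an edge of $\partial A$.
\end{enumerate}
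\end{lemma}

The procedure is Algorithm~\ref{alg:key}. We first prove two lemmas about an arbitrary graph $H$ on $V$.

\begin{algorithm}[ht]
\caption{Finding an edge that leaves a set}\label{alg:key}
\textbf{Queries.} Let $s=\lceil C\ln n\rceil$\;
\For{$j=1,\dots,\lceil2\log_2n\rceil$}{
Draw a random coloring $\chi_j$ with $2^j$ colors and independent uniform orderings $\pi_{j,1},\dots,\pi_{j,s}$\;
For each $i\le s$, obtain the attachment vector $y_{j,i}$ of $G_{\chi_j}$ along $\pi_{j,i}$ by Lemma~\ref{lem:vector}\;
}
\textbf{Decoding a set $A$.} List each pair $(u,w)\in A\times(V\setminus A)$ for which there is a $j$ such that $y_{j,i}(A)-\one(w<_{\pi_{j,i}}u)$ has the same value for all $i\le s$\;
\end{algorithm}

\begin{lemma}[A Single Edge]\label{lem:single}
Suppose $uw$, with $u\in A$ and $w\notin A$, is the only edge of $H$ leaving $A$. Then for every ordering $\pi$,
\[
y^H_\pi(A)=r_H(A)+\one(w<_\pi u).
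\]
\end{lemma}
\begin{proof}
The edge $uw$ is a bridge of every induced subgraph containing it. Hence for all $S$,
\[
r_H(S)=r_H(S\cap A)+r_H(S\setminus A)+\one(u,w\in S).
\]
Insert the vertices in the order $\pi$, and add up the increments at the steps that insert a vertex of $A$. The first term telescopes to $r_H(A)$. The second does not change at these steps. The third increases at such a step exactly when $u$ arrives after $w$.
\end{proof}

\begin{lemma}[No False Edges]\label{lem:sound}
Suppose $u\in A$ and $w\notin A$ are not adjacent in $H$. Then for every number $z$ and a uniformly random ordering $\pi$,
\[
\prob\big[y^H_\pi(A)=z+\one(w<_\pi u)\big]\le5/6.
\]
\end{lemma}
\begin{proof}
Add a dummy symbol $*$ to $V$. Partition the orderings of $V+*$ into groups of six, where the orderings in a group differ by permuting $u,w,*$ among their three positions. Erasing $*$ from a uniform ordering gives a uniform ordering of $V$. So it suffices to show that the equation fails at least once in each group.

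Fix a group, and call the three positions slots $1,2,3$ from left to right. Let $P$ be the set of vertices other than $u,w$ that precede slot $2$. Write $g(abc)$ for the value of $y^H_\pi(A)$ when the slots hold $a,b,c$. We claim that
\begin{multline}\label{eq:six}
\big[g(wu{*})+g({*}wu)+g(u{*}w)\big]-\big[g(uw{*})+g({*}uw)+g(w{*}u)\big]\\
=\big[r_H(P+w+u)-r_H(P+w)\big]-\big[r_H(P+u)-r_H(P)\big].
\end{multline}
In each bracket on the left, every symbol occupies every slot exactly once.

Consider $v\in A\setminus\{u\}$. Within the group, $y^H_\pi(v)$ depends only on which of $u,w$ precede $v$. It is constant if $v$ lies before slot $1$ or after slot $3$. It is determined by the symbol in slot $1$ if $v$ lies between slots $1$ and $2$, and by the symbol in slot $3$ if $v$ lies between slots $2$ and $3$. In every case $v$ contributes equally to the two brackets.

Now consider $u$. It has the same predecessors in the two orderings that put it in slot $1$, so these contributions cancel. The same holds for slot $3$. The orderings $wu{*}$ and ${*}uw$ give the right side of \eqref{eq:six}. Since $w\notin A$, this proves the identity.

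As $w$ is not adjacent to $u$, adding $w$ to $P$ can merge components that contain neighbors of $u$, but cannot create a new one. By \eqref{eq:marg}, the right side of \eqref{eq:six} is at most $0$. If the equation in the lemma held for all six orderings, the left side would be $(3z+2)-(3z+1)=1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Algorithm~\ref{alg:key} computes $O(\log^2n)$ attachment vectors, at $n$ queries each.

For item 1, let $h=|\partial A|\le n^2/4$ and take $j$ with $2h\le2^j<4h$. Each edge is monochromatic under $\chi_j$ with probability $2^{-j}$. These events are pairwise independent, because of two distinct edges each has an end outside the other. So exactly one edge of $\partial A$ is monochromatic with probability at least
\[
h2^{-j}\big(1-(h-1)2^{-j}\big)\ge1/8.
\]
In that case Lemma~\ref{lem:single}, applied to $G_{\chi_j}$, shows that this edge is listed.

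For item 2, fix $j$ and a non-edge $(u,w)\in A\times(V\setminus A)$. Condition on $\chi_j$ and $\pi_{j,1}$. By Lemma~\ref{lem:sound}, the other orderings all give the same value as the first with probability at most $(5/6)^{s-1}$. A union bound over $j$ and the pairs completes the proof.
\end{proof}

\subsection{Details of the Spanning Forest Algorithm}

\Forest*

\begin{proof}
Submit $T=\lceil C\ln n\rceil$ independent copies of the queries of Lemma~\ref{lem:key}. Start from the edgeless forest on $V$, and call the components of the current forest \emph{clusters}. In phase $t$, use copy $t$ to compute a list for each cluster. Then add the listed pairs one at a time, skipping those that would close a cycle. The clusters at the start of phase $t$ are independent of copy $t$.

Consider an ideal process that also skips listed non-edges. By item 2 of Lemma~\ref{lem:key} and a union bound over at most $nT$ lists, it agrees with the algorithm with high probability.

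In the ideal process, let $\Phi$ be the number of clusters $A$ with $\partial A\ne\emptyset$. Only these clusters take part in merges. If $x$ of them list an edge, then $\Phi$ drops by at least $x/2$. By item 1, each phase therefore multiplies the expectation of $\Phi$ by at most $15/16$. After $T$ phases, $\prob[\Phi>0]\le n(15/16)^T$. When $\Phi=0$, we have a spanning forest of $G$.
\end{proof}

\begin{remark}[Parity suffices]
The components can be found with the same number of queries even if the oracle returns only $\CC(S)\bmod2$. Run the test modulo $2$. If $u$ and $w$ lie in different components of $G$, the right side of \eqref{eq:six} is $0$, so Lemma~\ref{lem:sound} holds modulo $2$ for this pair. Thus, with high probability, every cluster stays inside a component. Lemma~\ref{lem:single} and the analysis of $\Phi$ are unchanged.
\end{remark}

\section{Algorithms for Separators and Cuts}\label{sec:cuts}

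The spanning forest algorithm accesses $G$ only through Lemma~\ref{lem:vector}. Since $(G_\psi)_\chi=G_{(\psi,\chi)}$, it can be run on $G_\psi$ at the same cost, for any coloring $\psi$ chosen in advance. The same is therefore true of the next algorithm.

\subsection{Separators}

\Separators*

\begin{proof}
We follow \cite{GMT15,AS23}. Draw $R=\lceil Ck\ln n\rceil$ independent random colorings $\chi_1,\dots,\chi_R$ with $4k$ colors. Find a spanning forest of each $G_{\chi_i}$, and let $H$ be the union of these forests. This uses $O(Rn\log^3n)$ queries, and all forests are correct with high probability.

Call an edge $xy$ \emph{$X$-covered} if $\chi_i(x)=\chi_i(y)\notin\chi_i(X)$ for some $i$. Then the $i$-th forest joins $x$ to $y$ inside their color class, so $x$ and $y$ are connected in $H-X$. We must show that the ends of every edge $uv$ are connected in $H-X$, for all $X\subseteq V\setminus\{u,v\}$ with $|X|\le k$.

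First suppose some $Y\subseteq V\setminus\{u,v\}$ with $|Y|\le2k$ separates $u$ from $v$ in $G-uv$. Each coloring $Y$-covers $uv$ with probability at least $\frac12\cdot\frac1{4k}$. So, except with probability $e^{-R/(8k)}$, there is a $u$--$v$ path in $H-Y$. This path must be the edge $uv$, which handles every $X$.

Otherwise, Menger's theorem gives $2k+1$ internally disjoint $u$--$v$ paths in $G-uv$. Fix $X$ and choose $k+1$ of these paths that avoid it. Reveal the colors of $X\cup\{u,v\}$. By Hoeffding's inequality, except with probability $2e^{-R/8}$, each of $u$ and $v$ avoids the colors of $X$ in at least $R/2$ colorings. Condition on such an outcome.

A path edge at $u$ or $v$ now has at least $R/2$ independent chances to be $X$-covered, each of probability $1/(4k)$. Any other path edge has $R$ chances, each of probability at least $3/(16k)$. So every path edge is uncovered with probability at most $e^{-R/(8k)}$. Different paths depend on disjoint sets of unrevealed vertices. Hence $u$ and $v$ are disconnected in $H-X$ with probability at most
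\[
2e^{-R/8}+\big(ne^{-R/(8k)}\big)^{k+1}\le3n^{-(C/8-1)k}.
\]
A union bound over at most $n^2(n+1)^k$ choices of $uv$ and $X$ completes the proof.
\end{proof}

\subsection{Cut Sparsifier}

We repeatedly split every color class in two at random, doubling the weight of the edges that stay monochromatic. An edge keeps the weight it has when it is first discovered. Its weight is then a martingale, so the algorithm never needs to estimate a sampling probability.

\Sparsifier*

\begin{proof}
Let $J=\lceil\log_2n\rceil$, $k=\lceil C\ln n\rceil$ and $L=\lceil4C^2J^3\eps^{-2}\ln n\rceil$. For each copy $i\le L$ and vertex $v$, draw independent uniform signs $\sigma^i_1(v),\dots,\sigma^i_J(v)\in\{\pm1\}$. For each level $0\le j\le J$, let $G^i_j$ consist of the edges whose ends agree in their first $j$ signs in copy $i$. Run Theorem~\ref{thm:sep} on each $G^i_j$, with parameter $k$ and fresh randomness, to get $H^i_j$.

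Let $\tau^i(e)$ be the first $j$ with $e\in H^i_j$, or $\infty$ if there is none. Output the weights
\[
\omega(e)=\frac1L\sum_{i:\ \tau^i(e)<\infty}2^{\tau^i(e)}.
\]
The number of queries is $O(LJkn\log^4n)=O(\eps^{-2}n\log^{10}n)$. The output is a union of $\tO(\eps^{-2})$ forests.

For the analysis, replace the output of any failed call by $G^i_j$ itself. With high probability this changes nothing. Now $H^i_j\subseteq G^i_j$ always, and $H^i_j$ is independent of the signs at later levels. Moreover, $H^i_j$ contains every edge $e$ of $G^i_j$ whose ends are separated in $G^i_j-e$ by at most $k$ other vertices.

\paragraph{The weight process.}
Call $e$ \emph{active} at $(i,j)$ if $e\in G^i_j$ and $\tau^i(e)>j$. Let $W^i_j(e)$ be $2^{\tau^i(e)}$ if $\tau^i(e)\le j$, be $2^j$ if $e$ is active at $(i,j)$, and be $0$ otherwise. Then $W^i_0(e)=1$ for every edge $e$, and
\begin{equation}\label{eq:step}
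W^i_{j+1}(uv)-W^i_j(uv)=2^j\,\sigma^i_{j+1}(u)\,\sigma^i_{j+1}(v)\cdot\one\big(uv\text{ is active at }(i,j)\big).
\end{equation}
For $D\subseteq E$, write $W_j(D)=\sum_i\sum_{e\in D}W^i_j(e)$.

\paragraph{One connectivity class.}
Fix $\Lambda\in\{1,2,4,\dots,2^{J-1}\}$ and let $F=\{e:\Lambda\le\lambda(e)<2\Lambda\}$. These $J$ classes partition $E$.

Any $x\ge1$ vertices span at most $2\Lambda(x-1)$ edges of $F$. Indeed, if they span such an edge, split them along a cut of size less than $2\Lambda$ that separates its ends, and use induction. By repeatedly removing a vertex of minimum degree, we can therefore order $V$ so that each vertex has at most $4\Lambda$ earlier $F$-neighbors.

\begin{claim}\label{clm:good}
Let $\cG_j$ be the following event. If $2^j\ge\Lambda/\ln n$, no edge of $F$ is active at level $j$ in any copy. If $2^j<\Lambda/\ln n$, every vertex has at most $C\Lambda/2^j$ earlier $F$-neighbors in each $G^i_j$. With high probability, $\cG_0,\dots,\cG_J$ all hold.
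\end{claim}
\begin{proof}
We use the Chernoff bound $\prob[N\ge x]\le2^{-x}$, valid for a binomial variable $N$ with mean at most $x/6$.

Let $2^j\ge\Lambda/\ln n$ and $uv\in F$. By Menger's theorem, some set of fewer than $2\Lambda$ other vertices separates $u$ from $v$ in $G-uv$. The number of them that share their first $j$ signs with $u$ in copy $i$ is binomial with mean at most $2\ln n$. So it is at most $k$ with high probability. In that case $uv\in G^i_j$ implies $uv\in H^i_j$, and $uv$ is not active.

Let $2^j<\Lambda/\ln n$. The number of earlier $F$-neighbors of a vertex in $G^i_j$ is binomial with mean at most $4\Lambda/2^j$. It exceeds $C\Lambda/2^j$ with probability at most $2^{-C\ln n}$. A union bound over copies, levels, edges and vertices proves the claim.
\end{proof}

Fix a nonempty set $D$ of the form $F\cap\partial A$. Let $q(D)$ be the minimum of $|\partial A|$ over the sets $A$ that give $D$, and write $q=q(D)$. Note that $q\ge\Lambda$ and $q\ge|D|$. Let $T$ be the first level $j$ at which $\cG_j$ fails or $W_j(D)>2Lq$, and let $T=J$ if there is no such level.

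Given all signs and outputs up to a level $j<T$, reveal the signs of level $j+1$ copy by copy, in the vertex order fixed above. Charge the change \eqref{eq:step} of each edge of $D$ to its later end. The total charged to $v$ in copy $i$ is the fresh sign $\sigma^i_{j+1}(v)$ times a quantity already revealed, so it is a martingale difference. Its absolute value is at most
\[
b_{i,j,v}=2^j\cdot\big|\{u\text{ earlier than }v: uv\in D\text{ is active at }(i,j)\}\big|.
\]
Since $j<T$, we have $b_{i,j,v}\le C\Lambda$ and $\sum_{i,v}b_{i,j,v}\le W_j(D)\le2Lq$. Over all levels $j<T$, the squares of these bounds sum to at most $2CJ\Lambda Lq$. By Fact~\ref{fact:azuma},
\[
\prob\left[\big|W_T(D)-L|D|\big|\ge\frac{\eps Lq}{J}\right]\le2\exp\left(-\frac{\eps^2Lq}{4CJ^3\Lambda}\right)\le2n^{-Cq/\Lambda}.
\]
Group the sets $D$ by $\alpha=\lfloor q(D)/\Lambda\rfloor\ge1$. By Theorem~\ref{thm:count}, the probability that this deviation occurs for some $D$ is at most $\sum_{\alpha\ge1}2n^{2(\alpha+1)-C\alpha}=O(n^{4-C})$.

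\paragraph{All cuts.}
With high probability, for every class, all events $\cG_j$ hold and no such deviation occurs. Then $W_T(D)<2Lq(D)$, which forces $T=J$ for every $D$. By $\cG_J$ no edge is active at level $J$, so $W_J(D)=L\,\omega(D)$. Hence for every $A$ and every class $F$,
\[
\big|\omega(F\cap\partial A)-|F\cap\partial A|\big|\le\eps|\partial A|/J.
\]
Summing over the $J$ classes proves the theorem.
\end{proof}

\section{Non-Adaptive Reconstruction Algorithm}\label{sec:rec}

We decode neighborhoods in increasing order of degree. The difficulty is an edge from a vertex $v$ of low degree to a vertex $u$ of very high degree, since other edges at $u$ disturb the queries. By the time $v$ is decoded, most of these edges are known and can be subtracted. Triangles matter only for edges between vertices of degree above $\sqrt m$.

\Reconstruction*

\begin{proof}
Let $M$ be the least power of two with $M^2\ge m$. There is a stage for each $d\in\{1,2,4,\dots,M\}$, followed by a final stage. The queries of all stages are drawn independently and submitted together.

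\paragraph{Vertices of low degree.}
Stage $d$ consists of $\lceil CM^2\ln n\rceil$ independent trials. In a trial, each vertex independently joins $A$ with probability $\alpha=1/(40d)$, joins $B$ with probability $\beta=d/(40M^2)\le\alpha$, and otherwise joins neither. Two queries give $Y=r(A\cup B)-r(A)$.

The decoder keeps a set $Z$ of \emph{finished} vertices, initially empty. We maintain the following invariant before stage $d$: all edges incident to $Z$ are known, and every non-isolated vertex outside $Z$ has degree more than $d/2$. In particular, there are at most $4m/d$ non-isolated vertices outside $Z$.

Call $v\notin Z$ \emph{light} if $Y>0$ in at most a $0.1$ fraction of the trials with $v\in B$. For each light $v$ and each $u\notin Z+v$, declare $uv$ an edge if $Y-\deg(u,B\cap Z)=1$ in a majority of the trials with $u\in A$ and $v\in B$. Then add all light vertices to $Z$.

We show that this preserves the invariant with high probability. The set $Z$ is independent of the trials of this stage. Since $\alpha\beta=1/(1600M^2)$, with high probability every fraction above is taken over $\Omega(C\log n)$ trials. By Hoeffding's inequality we may assume that each is within $0.04$ of the corresponding conditional probability.

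Call an edge \emph{live} in a trial if it has one end in $B$ and the other in $A\cup B$. Then $Y>0$ exactly when some edge is live. Each edge is live with probability at most $3\alpha\beta$, and $3\alpha\beta m<0.002$. With $\rho_v=1-(1-\alpha-\beta)^{\deg(v)}$, it follows that
\[
\rho_v\le\prob[Y>0\mid v\in B]\le\rho_v+0.002.
\]
If $v\notin Z$ has degree at most $d$, then $\rho_v\le2\alpha d=0.05$, so $v$ is light. Conversely, every light vertex has $\rho_v\le0.14$.

Now fix distinct $u,v\notin Z$ with $\rho_v\le0.14$, and condition on $u\in A$ and $v\in B$. Consider three bad events.
\begin{itemize}\itemsep0em
\item An edge incident to neither $u$ nor $v$ is live. This has probability at most $0.002$.
\item The vertex $v$ has a neighbor other than $u$ in $A\cup B$. This has probability at most $0.14$.
\item The vertex $u$ has a neighbor in $B\setminus(Z+v)$. This has probability at most $(4m/d)\beta\le0.1$.
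\end{itemize}
With probability more than $3/4$, none occurs. Then in $G[A\cup B]$ every vertex of $B$ is isolated or is a leaf attached to $u$, so
\[
Y=\deg(u,B)=\deg(u,B\cap Z)+\one(uv\in E).
\]
Thus every majority vote is correct, and the invariant holds for $2d$.

\paragraph{Vertices of high degree.}
After stage $M$, all vertices of $U=V\setminus Z$ have degree more than $M$, so $|U|\le2M$. Only pairs inside $U$ remain unknown. The final stage queries $\lceil C(M+b)^2\ln n\rceil$ random sets $S$, each containing every vertex independently with probability $p=1/(10(M+b))$.

For distinct $u,v\in U$, call $S$ \emph{clean} if $S\cap U=\{u,v\}$ and $S\cap Z$ is an independent set containing no common neighbor of $u$ and $v$. The decoder can check this from the known edges. If $S$ is clean, then $G[S]$ is a forest, so it has exactly $r(S)$ edges. This determines whether $uv\in E$.

If $u$ and $v$ have at most $b$ common neighbors, a set is clean for them with probability at least
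\[
p^2\,(1-2Mp-mp^2-bp)\ge p^2/2.
\]
So with high probability every such pair has a clean set. We output all edges found. The total number of queries is $O(M^2\log M\log n+(M+b)^2\log n)$, as claimed.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

\subsection{Spanner Lower Bound}

We stretch the hard instance of \cite{BMSX25} into $t$ layers. Their instance is the case $t=1$.

\Spanner*

\begin{proof}
Choose distinct vertices $u,v$ uniformly at random. Put $u$ in layer $0$ and $v$ in layer $t+1$, and put every other vertex in an independent uniform layer from $\{1,\dots,t\}$. Let $G_0$ join all pairs in consecutive layers, and let $G_1=G_0+uv$.

Every $t$-spanner of $G_1$ contains $uv$, and no subgraph of $G_0$ does. Run the algorithm on both graphs with the same randomness. With probability at least $1/3$ both runs succeed, and then some query has different answers on the two graphs.

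A fixed query $S$ of size $s$ can have different answers only if it contains $u,v$ and misses some layer. This has probability at most
\[
(s/n)^2\min\big\{1,\ te^{-(s-2)/t}\big\}\le s_0^2/n^2,\qquad\text{where }s_0=2+2t+t\ln t.
\]
The inequality is immediate for $s\le s_0$. For larger $s$ it holds because $s^2e^{-s/t}$ is decreasing when $s\ge2t$. Since the queries are independent of the graphs, a union bound shows that there are at least $n^2/(3s_0^2)$ of them.
\end{proof}

\subsection{Near-Optimality of the Algorithms}

\Optimality*

\begin{proof}
If each query has at most $a$ possible answers, then $q$ queries identify a uniformly random member of a family $\mathcal F$ with probability at most $a^q/|\mathcal F|$. We may always take $a=n+1$.

For item 1, take the $n^{n-2}$ trees on $V$. Each is its own unique spanning forest.

For item 2, take all subgraphs of a fixed graph with maximum degree at most $k$ and $\Omega(kn)$ edges. For any edge $uv$, the choice $X=N(u)\setminus\{v\}$ forces $uv\in H$. So the algorithm must output $G$ itself.

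For item 3, first take the $2^m$ subgraphs of a fixed bipartite graph with $m$ edges. Here $0\le r(S)\le m$, so $a=m+1$ and $q=\Omega(m/\log m)$. Next, if $b\ge1$, use the proof of Theorem~\ref{thm:spanner} with $t=1$ on a fixed set of $b+2$ vertices, leaving the others isolated. Both graphs have at most $2b+1$ edges, each in at most $b$ triangles. Distinguishing them takes $\Omega(b^2)$ queries.
\end{proof}

\section{Conclusion and Open Questions}

One round of $\tO(n)$ $\CC$-queries recovers the components, the small separators and the approximate cuts of any graph. The edges that can hide from $\tO(m)$ queries all lie in many triangles. Our bound for spanning forests uses randomness and is a factor $\log^3n$ above the lower bound.

\begin{question}[Spanning forests]
What is the exact non-adaptive $\CC$-query complexity of finding a spanning forest? Can a deterministic non-adaptive algorithm use $n^{2-\Omega(1)}$ queries?
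\end{question}

For distances a polynomial gap remains. In Theorem~\ref{thm:sep}, the ends of an edge missing from $H$ are joined by $k+1$ internally disjoint paths in $H$. Taking $k=\lceil n/t\rceil$ therefore gives a $t$-spanner with $\tO(n^2/t)$ queries for $t\le n$, against the lower bound $\widetilde\Omega(n^2/t^2)$.

\begin{question}[Distances and spectra]
How many non-adaptive $\CC$-queries are needed for a $t$-spanner? Do $\tO(n)$ suffice for a spectral sparsifier?
\end{question}

\end{document}
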